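# Privacy Dynamics of Noisy Gradient Descent When Only the Population Risk Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Does hiding the intermediate iterates protect the training data when the loss is not convex? On worst-case datasets it need not. We study this question for datasets drawn from a distribution, and show that curvature of the *population* risk is enough. Individual losses may be non-convex, gradients may be clipped, and the dimension may be exponential in the sample size $n$, so the empirical risk can have spurious minima that memorize the data. With noise of order $1/n$, up to a logarithm, noisy gradient descent nevertheless obeys the converging privacy bound of the strongly convex case for $e^{\Omega(n)}$ iterations. With high probability over the sample, the bound holds for every record, even after $\sqrt n$ records are replaced adversarially. The required noise is optimal up to a logarithmic factor, and the time horizon is optimal up to the constant in the exponent. The iterates also keep near-optimal statistical error over this horizon. With logarithmically less noise, they can overfit in $O(\log n)$ steps.

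## 1 Introduction

Chourasia, Ye and Shokri [1] showed that the last iterate of noisy gradient descent (GD) can leak far less than composition theorems predict. If every record has a smooth, $\lambda$-strongly convex loss, the Rényi privacy loss of order $\alpha$ never exceeds $\alpha\mu^2$, where
$$\mu=\frac{S}{n\sigma\sqrt\lambda}.\tag{1}$$
Here $S$ is the sensitivity of the total gradient and $\sigma$ is the noise scale. They left non-convex losses as an open challenge.

The convex theory, which began with privacy amplification by iteration [2], has since been sharpened considerably [3, 4, 5]. For general non-convex losses, composition can be tight [6]. The known converging bounds [7, 8, 9] depend on the diameter of the domain, or on the size of the non-convex term, measured in units of the noise. They are therefore large when $\sigma\asymp1/n$. All of these results concern worst-case datasets. Audits on natural data find much less leakage [10], which suggests asking what the data distribution contributes.

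Suppose that only the population risk is strongly convex. If $n$ exceeds the dimension $d$ and the Hessians are Lipschitz, uniform convergence makes the empirical risk strongly convex too [11]. Private learning, however, is possible up to $d\approx n^2$, where uniform convergence fails. Moreover, clipped gradients have discontinuous derivatives. The iterate depends on the sample, so it may drift toward the places where the sample is atypical, and leak faster once it is there.

We prove that this feedback does not start. In simplified form, let $\kappa$ be the smoothness of a single loss divided by the strong convexity of the population risk. If $\kappa\mu$ is at most an inverse logarithm, then on a typical sample **noisy GD is as private as in the strongly convex case for $\exp(\Omega(n/\kappa^2))$ iterations**, up to an exponentially small additive error. The dimension enters only through $\log d$.

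The proof closes a loop. While the sampling error of the gradient is small, the law of the hidden iterate stays within a bounded Rényi divergence of a data-independent law. Under that law the sampling error has a small Jacobian, so it concentrates much more strongly than boundedness or smoothness alone would give. This concentration pays for the divergence, and keeps the error small at the next step.

We then study *tightness* and *utility*. When $\kappa\mu\gg1$, the privacy loss can follow the composition bound far beyond the convex limit. After $\exp(O(n/\kappa^2))$ iterations, the algorithm can memorize the sample even when $\mu$ is of order $n^{-1/2}$. Hence **neither the noise condition nor the horizon can be removed**. Finally, for bounded $\kappa$, the noise that gives privacy is also, up to logarithms, the noise needed to prevent overfitting.

Our guarantee for the unmodified algorithm holds on typical datasets, not on all datasets. An additional test, which is not computationally efficient, converts it to standard differential privacy.

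## 2 Preliminaries on differential privacy

Two datasets in $\mathcal X^n$ are *neighboring* if they differ in one record. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 2.1 (after [12]).** Two laws $\nu,\nu'$ are *$(m,\delta_0)$-close* if, for every event $E$,
$$\nu(E)\le\Phi\big(\Phi^{-1}(\nu'(E))+m\big)+\delta_0,$$
and the same holds with $\nu,\nu'$ exchanged.

An algorithm whose outputs on all neighboring datasets are $(m,0)$-close satisfies $m$-Gaussian differential privacy, and hence $(\alpha,\alpha m^2/2)$-Rényi differential privacy [12]. In general, closeness bounds the total variation distance by $m/\sqrt{2\pi}+\delta_0$. For every $\delta\in(0,1)$ it also gives
$$\nu(E)\le e^{\varepsilon}\nu'(E)+\delta+\delta_0,\qquad \varepsilon=m^2/2+m\sqrt{2\log(1/\delta)}.\tag{2}$$

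Requiring such an inequality only for typical samples goes back to random differential privacy [13].

## 3 Privacy analysis of noisy gradient descent

Let $D=(x_1,\dots,x_n)$ be drawn i.i.d. from $P$. Let $g(\theta;x)$ be a jointly measurable update direction, such as a loss gradient, or a clipped gradient plus weight decay.

> **Algorithm 1: Noisy Gradient Descent**
>
> **Input:** dataset $D$, closed convex set $\mathcal C\subseteq\mathbb R^d$, fixed $\theta_0\in\mathcal C$, step size $\eta$, noise scale $\sigma$.
>
> For $k=0,\dots,K-1$, draw $Z_k\sim\mathcal N(0,I_d)$ and set
> $$\theta_{k+1}=\Pi_{\mathcal C}\Big(\theta_k-\frac\eta n\sum_{i=1}^n g(\theta_k;x_i)+\sigma\sqrt{2\eta}\,Z_k\Big).$$
> **Output:** $\theta_K$.

Write $\bar g(\theta)=\mathbb E_{x\sim P}\,g(\theta;x)$. We make three assumptions.

1. **Sensitivity.** $|g(\theta;x)-g(\theta;x')|\le S$ for all $\theta\in\mathcal C$ and $x,x'\in\mathcal X$.
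2. **Smoothness.** $g(\cdot;x)-g(\cdot;x')$ is $\beta$-Lipschitz for all $x,x'\in\mathcal X$.
3. **Population curvature.** The map $\theta\mapsto\theta-\eta\bar g(\theta)$ is $(1-\eta\lambda)$-Lipschitz on $\mathcal C$, where $1/n\le\eta\lambda\le1$.

The third assumption holds if $\bar g$ is the gradient of a $\lambda$-strongly convex, $(1/\eta)$-smooth population risk. No convexity is required of any record's loss or of the empirical risk.

Fix a failure probability $\zeta\in(0,1)$, define $\mu$ by (1), and put
$$\kappa=\max\Big\{1,\frac\beta\lambda\Big\},\qquad R=\frac{|\bar g(\theta_0)|}{\lambda}+\sigma\sqrt{\frac{2d}\lambda},\qquad \Lambda=\log\Big(\frac e\zeta\Big(1+\frac{n\beta^2R^2}{S^2}\Big)\Big).$$
We call a number $q$ *admissible* if
$$\max\{C_0\,n\mu^2\Lambda,\ 2+\log d\}\ \le\ q\ \le\ \frac{n}{C_0\kappa^2}.\tag{3}$$
Here $C_0$ is a universal constant. The unoptimized value $10^{10}$ suffices. In particular, $q=n/(C_0\kappa^2)$ is admissible whenever
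$$\kappa\mu\sqrt\Lambda\le1/C_0\qquad\text{and}\qquad n\ge C_0\kappa^2(2+\log d).\tag{4}$$

### 3.1 Comparison with the population process

We track the iterate $y_k$ before projection, so that $y_0=\theta_0$ and $\theta_k=\Pi_{\mathcal C}y_k$. Set $s=\sigma\sqrt{2\eta}$ and $\omega=\sigma\sqrt\lambda$, and define
$$T(y)=\Pi_{\mathcal C}y-\eta\bar g(\Pi_{\mathcal C}y),\qquad e_D(y)=\frac1n\sum_{i=1}^n g(\Pi_{\mathcal C}y;x_i)-\bar g(\Pi_{\mathcal C}y).$$
The algorithm and its *population process* are
$$y_{k+1}=T(y_k)-\eta e_D(y_k)+sZ_k,\qquad Y_{k+1}=T(Y_k)+sZ_k,$$
with $Y_0=\theta_0$. The law $\pi_k$ of $Y_k$ does not depend on the sample. Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_{k-1}$.

**Lemma 1 (Time-uniform comparison).** *Let $X_0=\theta_0$ and $X_{j+1}=T(X_j)+\eta b_j+sZ_j$, where $b_j$ is $\mathcal F_j$-measurable and $|b_j|\le B$. Let $k\ge1$, and let $z$ be $\mathcal F_{k-1}$-measurable with $|z|\le\Delta$. Then, for every measurable $f\ge0$,*
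$$\mathbb Ef(X_k+z)\le e^{m^2/2}\,\|f\|_{L^2(\pi_k)},\qquad m=\sqrt2\,B/\omega+\Delta/s.$$

This is a form of the shifting argument of [2, 3, 5]. It requires no regularity of the drift $b_j$, and its cost does not grow with $k$.

### 3.2 The sampling error controls itself

**Lemma 2 (Typical samples).** *Let $q$ be admissible and $\gamma=\omega\sqrt q/4$. With probability at least $1-\zeta-e^{-q}$ over $D$, we have $|e_D(\theta_0)|\le\gamma/150$ and, for all $1\le k\le e^q$,*
$$\big\|\,|e_D|\,\big\|_{L^q(\pi_k)}\le\frac{\gamma}{150},\qquad \big\|\,\|\nabla e_D\|\,\big\|_{L^q(\pi_k)}\le\frac{\lambda}{600}.\tag{5}$$

We call such a sample *typical*. The first bound in (5) is the crucial one. Concentration over the data alone would give $S\sqrt{q/n}$, which is below $\gamma$ only if $\mu\lesssim n^{-1/2}$. We instead derive it from the second bound, using the Gaussian isoperimetry of the population process.

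**Lemma 3 (Confinement).** *Let $D$ be typical, and let $y$ be the run on any dataset that differs from $D$ in at most $\sqrt n$ records. Let $\tau=\min\{k:|e_D(y_k)|>\gamma\}$. Then $\Pr[\tau<K]\le e^{-q}$ for every $K\le e^q$.*

It is classical that privacy implies generalization under adaptivity [14], and comparison with a reference process is standard in generalization bounds for noisy GD [15]. Zrnic and Hardt [16] control adaptivity for analysts that are assumed to forget. Here forgetting on the sample has to be proved, and it depends in turn on generalization.

### 3.3 Privacy guarantee for Noisy GD

**Theorem 1 (Privacy from population curvature).** *Let Assumptions 1–3 hold and let $q$ be admissible. With probability at least $1-\zeta-e^{-q}$ over $D\sim P^n$, the following holds for every $K\le e^q$ and every neighboring pair $D_1,D_2$ within Hamming distance $\sqrt n$ of $D$. The laws of $\theta_K$ on $D_1$ and on $D_2$ are $(\mu_K,2e^{-q})$-close, where*
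$$\frac{\mu_K^2}{2}=\frac{S^2}{\lambda\sigma^2n^2}\Big(1-\big(1-\tfrac{\eta\lambda}{2}\big)^K\Big).$$
*Under (4), one may take $q=n/(C_0\kappa^2)$.*

The quantity $\alpha\mu_K^2/2$ is the bound of [1, Corollary 1], with $(1-\eta\lambda/2)^K$ in place of $e^{-\eta\lambda K/2}$. The difference is that $\lambda$ now belongs to the population risk. The adversary may know the whole sample, and may choose the replaced records after seeing it, from outside the support of $P$.

Propose-test-release [17] gives a worst-case statement. Call a dataset *safe* if its output law is $(\mu_K,2e^{-q})$-close to that of each of its neighbors. The *gated* algorithm computes the Hamming distance from its input to the nearest unsafe dataset, and adds Laplace noise of scale $n^{1/4}$. It releases $\theta_K$ if the result exceeds $\sqrt n/2$, and abstains otherwise. This rule does not use $P$.

**Corollary 1.** *With $\varepsilon$ given by (2) for $m=\mu_K$, the gated algorithm is $(\varepsilon+n^{-1/4},\ \delta+2e^{-q}+e^{-n^{1/4}/2})$-differentially private on all datasets. On a sample for which the conclusion of Theorem 1 holds, it abstains with probability at most $e^{-n^{1/4}/2}$.*

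## 4 Tightness analysis: the noise threshold and the time horizon

The value of $\mu_K$ is already tight up to a constant for quadratic losses [1, Theorem 3]. We show that the two restrictions absent from the convex theory are also necessary. In every example below, $g$ is an exact gradient, $\theta_0=0$, and the population risk is $|\theta|^2/2$, so $\lambda=1$.

**Theorem 2 (The noise condition is necessary).** *Let $\sigma=1$. Fix $\mu\le1$, $\kappa\ge C/\mu$, $\eta\le c$, and $K\ge1$ with $\eta K\le\min\{c\kappa^2\mu^2,\mu^{-2}\}$. For all large $n$ there is an instance of Assumptions 1–3, with $S=n\mu$ and $\beta=\kappa$, and a record $x^\dagger$, with the following property. With probability $1-o(1)$ over $D$, replacing $x_1$ by $x^\dagger$ changes the law of $\theta_K$ by at least $c\mu\sqrt{\eta K}$ in total variation.*

This is the rate given by composition. It exceeds the convex bound by a factor of order up to $\min\{\kappa\mu,1/\mu\}$. Hence the first condition in (4) is optimal up to $\sqrt\Lambda$. Since $\kappa$ is arbitrary, smoothness cannot be dropped either.

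**Theorem 3 (The horizon is necessary).** *Let $\eta=\sigma=1$, $C\le\kappa\le\sqrt{n/\log n}$ and $\mu\ge C/\sqrt n$. There is an instance of Assumptions 1–3, with $S=n\mu$, $\beta=\kappa$ and $d\le Cn/\kappa^2$, and a time $K\le\exp(Cn/\kappa^2)$, such that*
$$\mathbb E\ \mathrm{TV}\big(\theta_K(D),\theta_K(D')\big)\ge\frac1{4\kappa}.$$
*Here $D'$ is obtained from $D$ by resampling $x_1$, and the distance is between the output laws given the two datasets.*

For example, take $\kappa$ constant and $\mu\asymp n^{-1/2}$. The leakage is $O(n^{-1/2})$ for $e^{cn}$ iterations, and reaches a constant within $e^{Cn}$ iterations. Privacy on random data is thus *metastable*. No argument that yields a bound for all $K$, such as a time-uniform log-Sobolev inequality of the strength used in [1], can prove Theorem 1.

## 5 Utility analysis for noisy gradient descent

Let $\theta^*$ be the fixed point of $\theta\mapsto\Pi_{\mathcal C}(\theta-\eta\bar g(\theta))$. For exact gradients it is the population risk minimizer.

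**Theorem 4 (No overfitting).** *Let $q$ be admissible, let $D$ be typical, and let $K\le e^q$. With probability at least $1-2e^{-q}$ over the noise,*
$$|\theta_K-\theta^*|\le(1-\eta\lambda)^K|\theta_0-\theta^*|+\frac{3\sigma}{\sqrt\lambda}\big(\sqrt d+\sqrt q\big).$$

Choose the smallest admissible $q\ge\log(K/\zeta)$, when one exists. After the initial error has decayed, we obtain
$$|\theta_K-\theta^*|^2=O\Big(\frac{S^2\Lambda}{\lambda^2n}+\frac{S^2\,(d+\log(K/\zeta))}{\lambda^2n^2\mu^2}\Big).$$
Up to logarithms, both terms are already necessary for private mean estimation [18]. By comparison, the time-uniform generalization bound of Harel et al. [19] needs no curvature, but scales as $1/(\sigma\sqrt n)$ and is vacuous at this noise level.

*Table 1: Analyses that give privacy parameter $O(\mu)$ at the noise level (1).*

| Analysis | Strong convexity of | Datasets | Dimension | Iterations |
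|---|---|---|---|---|
| Composition | nothing | all | any | $O(1/(\eta\lambda))$ |
| [1] | every loss | all | any | any |
| [1] with uniform convergence [11] | population risk, with Lipschitz Hessians | typical | $d\lesssim n$ | any |
| This paper, under (4) | population risk | typical | $\log d\lesssim n/\kappa^2$ | $e^{\Theta(n/\kappa^2)}$ |

The noise is essential to Theorem 4.

**Theorem 5 (Overfitting below the threshold).** *Let $\eta=1$ and let $n$ be large. There is an instance of Assumptions 1–3 with $\kappa\le C$ and $d\le Cn$ such that the following holds whenever $0\le\sigma\le cS/(n\sqrt{\log n})$. With probability $1-o(1)$,*
$$|\theta_K-\theta^*|\ge cS\qquad\text{for all }\ \log_2n\le K\le e^{c\mu^2}.$$
*For $\sigma=0$ we read $\mu=\infty$.*

On this instance, noise $CS\sqrt{\log n}/n$ gives error $O(S\sqrt{\log n/n})$, while noise $cS/(n\sqrt{\log n})$ gives error of order $S$.

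Theorems 3 and 5 use the largest step size allowed by Assumption 3, which exceeds $1/\beta$. Their constructions borrow two ideas from stochastic convex optimization: hiding a bad direction in an exponentially large packing [20], and writing the sample into the iterate [21].

## 6 Conclusions

On random data, the privacy dynamics of noisy GD are governed by the population risk for exponentially many iterations, even where the empirical risk is far from convex. We determined the required noise up to a logarithmic factor, and the duration up to the constant in the exponent.

**Future work.** We do not treat mini-batches or population risks with several basins, and the test in Corollary 1 is not efficient. It also remains open whether overfitting can occur quickly in the range $1/\kappa\ll\mu\ll\sqrt{\log n}$.

# Appendix

## A Preliminaries

We use McDiarmid's inequality and the following standard facts, in which $Z$ is a standard Gaussian vector.

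**(F1)** If $F$ is $L$-Lipschitz, then $\Pr[F(Z)\ge\mathbb EF(Z)+Lt]\le e^{-t^2/2}$. For $q\ge2$, Pisier's inequality [22] gives
$$\|F(Z)-\mathbb EF(Z)\|_q\le\tfrac\pi2\sqrt q\,\big\|\,|\nabla F(Z)|\,\big\|_q.$$

**(F2)** If $A_1,\dots,A_n$ are independent, centered $d\times d$ matrices with $\|A_i\|\le\beta$, then
$$\Pr\Big[\Big\|\frac1n\sum_iA_i\Big\|\ge t\Big]\le2d\,e^{-nt^2/(8\beta^2)}.$$
This is the matrix Hoeffding inequality [23], applied to symmetric dilations.

**(F3)** If $v_j$ is $\mathcal F_j$-measurable and $|v_j|\le a_j$ for constants $a_j$, then the laws of $(Z_j+v_j)_{j<K}$ and $(Z_j)_{j<K}$ are $((\sum_ja_j^2)^{1/2},0)$-close. This is adaptive composition of Gaussian mechanisms [12]. Closeness is preserved by post-processing.

**(F4)** If $A=-A$, then $\Pr[Z+h\in A]\ge e^{-|h|^2/2}\Pr[Z\in A]$.

**(F5)** For $M\ge2$, there are $M$ unit vectors at pairwise distances at least $1$ in dimension $O(\log M)$.

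## B Proofs for Section 3: Privacy analysis

Write $\rho=1-\eta\lambda$ and $r=1-\eta\lambda/2$. The map $T$ is $\rho$-Lipschitz, and hence $r$-Lipschitz.

**The shift schedule.** Given $B>0$ and $K\ge1$, define
$$a_j=\eta B\,\frac{1+r}{1+r^K}\,r^{K-1-j},\qquad \Delta_0=0,\qquad \Delta_{j+1}=r\Delta_j+\eta B-a_j.$$
Then $r^{K-j}\Delta_j=\sum_{i<j}r^{K-1-i}(\eta B-a_i)$. Summing the geometric series shows that this vanishes at $j=K$. Since $\eta B-a_i$ decreases in $i$, all partial sums are nonnegative. Therefore
$$0\le\Delta_j\le\frac{2B}\lambda,\qquad\Delta_K=0,\tag{6}$$
and
$$\sum_{j<K}\frac{a_j^2}{s^2}=\frac{\eta^2B^2(1+r)(1-r^K)}{s^2(1-r)(1+r^K)}\le\frac{2B^2}{\omega^2}(1-r^K).\tag{7}$$
Let $[v]_a$ denote the projection of $v$ onto the centered ball of radius $a$. We will use that
$$|v|\le r\Delta_j+\eta B\quad\Longrightarrow\quad|v-[v]_{a_j}|\le\Delta_{j+1}.\tag{8}$$

**Proof of Lemma 1.** Use the schedule with $K=k$. Define $w_0=\theta_0$ and
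$$w_{j+1}=T(w_j)+v_j+sZ_j,\qquad v_j=[T(X_j)+\eta b_j-T(w_j)]_{a_j}.$$
By (8) and induction, $|X_j-w_j|\le\Delta_j$, so $w_k=X_k$.

Now add $z$ to $v_{k-1}$. Then $X_k+z$ is the population process at time $k$, driven by the noise $Z_j+v_j/s$. By (7) and the triangle inequality, $\sum_j|v_j|^2/s^2\le m^2$.

Under the change of measure with density
$$M=\exp\Big(-\sum_j\frac{\langle v_j,Z_j\rangle}s-\sum_j\frac{|v_j|^2}{2s^2}\Big),$$
the shifted noise is i.i.d. standard Gaussian. Hence $\mathbb E[Mf(X_k+z)^2]=\|f\|_{L^2(\pi_k)}^2$. Also, $M^{-1}$ is a mean-one exponential martingale times $\exp(\sum_j|v_j|^2/s^2)$, so $\mathbb EM^{-1}\le e^{m^2}$. Cauchy–Schwarz completes the proof. ∎

**Proof of Lemma 2.** The field $e_D$ is an average of $n$ independent centered fields, each bounded by $S$ and $\beta$-Lipschitz.

*The Jacobian.* By Rademacher's theorem and Fubini, at almost every $y$ these fields are almost surely differentiable. Their Jacobians are centered, by dominated convergence. Integrating (F2) gives
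$$\mathbb E_D\|\nabla e_D(y)\|^q\le2d\,\Gamma(\tfrac q2+1)\Big(\frac{8\beta^2}n\Big)^{q/2}\le e^q\Big(2\beta\sqrt{q/n}\Big)^q.$$
For $k\ge1$, the law $\pi_k$ has a density and does not depend on $D$. Integrate against $\pi_k$, sum over $1\le k\le e^q$, and apply Markov's inequality. With probability at least $1-e^{-q}$, all these $k$ satisfy
$$\big\|\,\|\nabla e_D\|\,\big\|_{L^q(\pi_k)}\le2e^3\beta\sqrt{q/n}\le41\lambda/\sqrt{C_0}.\tag{9}$$

*The mean error.* Let $m_k=\int|e_D|\,d\pi_k$. Then $\mathbb Em_k\le S/\sqrt n$, and changing one record changes $m_k$ by at most $S/n$. Hence
$$\Pr[m_k>(1+t)S/\sqrt n]\le e^{-2t^2}.\tag{10}$$

To make this uniform in $k$, let $\bar y_j=T^j(\theta_0)$. Contraction gives
$$|\bar y_j-\theta_0|\le(1-\rho^j)\frac{|\bar g(\theta_0)|}\lambda,\qquad \mathbb E|Y_j-\bar y_j|^2\le s^2d\sum_{i<j}\rho^{2i}\le(1-\rho^j)\frac{2\sigma^2d}\lambda.\tag{11}$$
For $k<l$, the Wasserstein distance therefore satisfies
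$$W_1(\pi_k,\pi_l)\le\rho^kW_1(\pi_0,\pi_{l-k})\le R\sqrt{\rho^k-\rho^l}.$$

Divide $[0,1]$ into $N=\lfloor1+n\beta^2R^2/S^2\rfloor$ equal intervals. If $\rho^k$ and $\rho^l$ lie in the same interval, then $|m_k-m_l|\le\beta R/\sqrt N\le S/\sqrt n$. Apply (10) to one index from each occupied interval. With probability at least $1-\zeta$,
$$\sup_{k\ge0}m_k\le3S\sqrt{\Lambda/n}=3\omega\mu\sqrt{n\Lambda}\le3\omega\sqrt{q/C_0}.\tag{12}$$
The case $k=0$ bounds $|e_D(\theta_0)|$.

*The $q$-th moment.* As a function of $(Z_0,\dots,Z_{k-1})$, the vector $Y_k$ is Lipschitz with constant
$$s/\sqrt{1-\rho^2}\le\sigma\sqrt{2/\lambda}.\tag{13}$$
The gradient of $|e_D(Y_k)|$ with respect to the noise thus has norm at most $\sigma\sqrt{2/\lambda}\,\|\nabla e_D(Y_k)\|$, almost surely. By (F1), (9) and (12),
$$\big\|\,|e_D|\,\big\|_{L^q(\pi_k)}\le m_k+\frac{3\sigma\sqrt q}{\sqrt\lambda}\cdot\frac{41\lambda}{\sqrt{C_0}}\le\frac{126\,\omega\sqrt q}{\sqrt{C_0}}.$$
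With $C_0=10^{10}$, this and (9) imply (5). ∎

We record two consequences of (3). First, if $\tilde D$ differs from $D$ in at most $\sqrt n$ records, then
$$|e_{\tilde D}-e_D|\le S/\sqrt n\le\gamma,\qquad \mathrm{Lip}(e_{\tilde D}-e_D)\le\beta/\sqrt n\le\lambda/4.\tag{14}$$
Second, take $B=2\gamma$ and $\Delta\le2S/(n\lambda)$ in Lemma 1. Since $\eta\lambda\ge1/n$, its constant satisfies
$$m\le\sqrt{q/2}+\mu\sqrt{2/(\eta\lambda)}\le\sqrt{q/2}+\mu\sqrt{2n}\le\sqrt q.\tag{15}$$

**Proof of Lemma 3.** Let $\tilde D$ be the dataset of the run. Define $X$ as in Lemma 1, with
$$b_j=-e_{\tilde D}(y_j)\,\mathbf 1\{j<\tau\}.$$
Then $|b_j|\le2\gamma$ by (14), and $X_k=y_k$ for $k\le\tau$. Typicality gives $\tau>0$. For $1\le k\le e^q$, apply Lemma 1 to $f=(|e_D|/\gamma)^{q/2}$. By (5) and (15),
$$\Pr[\tau=k]\le\mathbb Ef(X_k)\le e^{q/2}\,150^{-q/2}\le e^{-2q}.$$
Sum over $k<K$. ∎

**Proof of Theorem 1.** Fix a typical $D$ and put $T_i=T-\eta e_{D_i}$, so that $|T_1-T_2|\le\eta S/n$. Let $y$ be the run on $D_2$, with $\tau$ and $X$ as in the preceding proof. Use the schedule with $B=S/n$, and define $w_0=\theta_0$ and
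$$w_{j+1}=T_1(w_j)+v_j+sZ_j,\qquad v_j=[T_2(y_j)-T_1(w_j)]_{a_j}.$$
This is the run on $D_1$ with shifted noise. By (F3) and (7), the law of $w_K$ is $(\mu_K,0)$-close to that of the unshifted run on $D_1$. It remains to show that $\Pr[w_K\ne y_K]\le2e^{-q}$.

Let $\xi_j=y_j-w_j$. The most recent noise cancels in this difference, so $\xi_j$ is $\mathcal F_{j-1}$-measurable for $j\ge1$. Call step $j$ *good* if
$$|e_D(y_j)-e_D(w_j)|\le\tfrac\lambda4|\xi_j|.$$
At a good step, (14) gives $|T_1(y_j)-T_1(w_j)|\le r|\xi_j|$. By (6) and (8), if all steps before $k$ are good, then $|\xi_k|\le\Delta_k\le\Delta:=2S/(n\lambda)$. In particular, $w_K=y_K$ if all steps before $K$ are good. Step $0$ is always good.

Fix $1\le k<K$ and put $\hat\xi=[\xi_k]_\Delta$. For each $u\in[0,1]$, the point $X_k-u\hat\xi$ has a density. By Fubini, $e_D$ is almost surely differentiable at this point for almost every $u$.

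Suppose that $k$ is the first bad step and $\tau\ge K$. Then $X_k=y_k$ and $\hat\xi=\xi_k$, so
$$\int_0^1\|\nabla e_D(X_k-u\hat\xi)\|\,du>\lambda/4.$$
Use Jensen's inequality, and then Lemma 1 with $z=-u\hat\xi$. By (5) and (15), this event has probability at most
$$\int_0^1\mathbb E\Big(\frac4\lambda\|\nabla e_D(X_k-u\hat\xi)\|\Big)^{q/2}du\le e^{q/2}\,150^{-q/2}\le e^{-2q}.$$
Summing over $k$ and adding Lemma 3 gives $\Pr[w_K\ne y_K]\le2e^{-q}$. Projection onto $\mathcal C$ is post-processing, and the roles of $D_1,D_2$ can be exchanged. ∎

**Proof of Corollary 1.** The distance has sensitivity one, so the test is $n^{-1/4}$-differentially private. If either of two neighbors is safe, compose the test with (2). If neither is safe, both have distance zero, and each releases with probability at most $e^{-n^{1/4}/2}$. Under the conclusion of Theorem 1, the distance is at least $\sqrt n-1$, and the Laplace tail bounds the probability of abstaining. ∎

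## C Proofs for Section 4: Tightness analysis

**Proof of Theorem 2.** *The instance.* Let $m=c_1\kappa^2$ for a small universal $c_1$, and set $N=\lfloor n/m\rfloor$ and $L=\mu\sqrt m/4$. The hypotheses ensure $m,L\ge1$. Take $\theta=(u,v)\in\mathcal C=\mathbb R^N\times[-L,L]$. A record is a uniform pair $(j,\epsilon)\in[N]\times\{\pm1\}$, with loss
$$\frac{|\theta|^2}2-\epsilon\Big(\frac S4u_j+\frac A2v^2\sin(u_j/L)\Big).$$
The constant $A\le C\sqrt m$ is chosen below. The record $x^\dagger$ has loss $|\theta|^2/2-Sv/2$.

The expression in parentheses has Hessian norm at most $2A$, and gradient norm at most $S/4+2AL$. Thus Assumption 2 holds if $c_1$ is small, and Assumption 1 holds for large $n$.

*The limit $n\to\infty$.* Let $W_j$ be the sum of the signs of the records with index $j$. Solving the recursion for $u$ gives
$$u_{k,j}/L=\alpha_kW_j/\sqrt m+\varsigma_kG_{k,j}/L+O(A|W_j|/n),$$
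where
$$\alpha_k=1-(1-\eta)^k,\qquad \varsigma_k^2=\frac{2(1-(1-\eta)^{2k})}{2-\eta}.$$
For fixed $k$, the $G_{k,j}$ are independent standard Gaussians, independent of $D$.

The $W_j$ have bounded moments. Any two converge jointly to independent copies of a variable $W$ with characteristic function $e^{m(\cos t-1)}$. Differentiation gives $\mathbb E[W\sin tW]=m\sin t\;e^{m(\cos t-1)}$. By Chebyshev's inequality,
$$\frac1n\sum_jW_j\sin(u_{k,j}/L)\ \longrightarrow\ b_k:=\sin\Big(\frac{\alpha_k}{\sqrt m}\Big)\exp\Big(m\cos\frac{\alpha_k}{\sqrt m}-m-\frac{\varsigma_k^2}{2L^2}\Big)$$
in probability. Replacing one record does not change this limit.

The formula shows that $b_\infty\ge c/\sqrt m$ and $|1-b_k/b_\infty|\le C(1-\eta)^k$. Set $A=1/b_\infty$ and $p_k=1-\eta(1-b_k/b_\infty)$. For $\eta\le c$, each $p_k$ is positive, and every product of consecutive $p_k$ lies in $[1/C,C]$.

The coordinate $v_K$ therefore converges in probability to $V_K$, where $V_0=0$ and
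$$V_{k+1}=\Pi_{[-L,L]}\big(p_kV_k+\sqrt{2\eta}\,Z_k^{(v)}\big).$$
With $x^\dagger$ inserted, the limit $V^\dagger_K$ has an additional term $\eta\mu/2$ inside each projection. By monotonicity, $V_K^\dagger\ge V_K$.

*Distinguishing the limits.* Let $t=\eta K$, and let $U$ be the version of $V$ without projection. It is a centered Gaussian process with $\mathrm{Var}\,U_K\asymp t$. The unprojected version of $V^\dagger$ is $U_k+d_k$, where $0\le d_k\le C\mu t\le C\sqrt t$ and $d_K\ge c\mu t$. The event $-d_K<U_K\le0$ thus has probability at least $c\mu\sqrt t$.

Write $U_k=h_kU_K+U_k'$, with $U'$ independent of $U_K$ and $|h_k|\le C$. Doob's inequality for the martingale $U_k/\prod_{i<k}p_i$ gives $\mathbb E\max_k|U_k'|\le C\sqrt t$. Given the event above, $\max_k|U_k|\le C\sqrt t$ with probability at least $1/2$. Since $t\le cL^2$, neither process is then projected. Hence
$$\Pr[V_K^\dagger>0]-\Pr[V_K>0]=\Pr[V_K\le0<V_K^\dagger]\ge c\mu\sqrt t.$$
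Neither limit has an atom at zero. The corresponding probabilities for $v_K$, conditional on $D$, therefore converge in probability to these values. ∎

The remaining constructions use the following function.

**Lemma 4.** *Let $Q$ be a nonempty closed convex set and let $\varrho>0$. Suppose that the vectors $v,m$ satisfy $|\langle v,\theta-m\rangle|\le16\varrho|v|$ on $Q$. There is a function $\psi$, vanishing outside the $\varrho$-neighborhood of $Q$, such that*
$$\nabla\psi=v\ \text{on }Q,\qquad|\nabla\psi|\le C_1|v|,\qquad\mathrm{Lip}(\nabla\psi)\le C_1|v|/\varrho,$$
*where $C_1$ is universal.*

*Proof.* Fix a smooth $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put
$$\psi(\theta)=\langle v,\theta-m\rangle\,\chi\big(\mathrm{dist}(\theta,Q)^2/\varrho^2\big).$$
The squared distance has the $2$-Lipschitz gradient $2(\theta-\Pi_Q\theta)$. On the support of $\psi$, this gradient has norm at most $2\varrho$, and the linear factor is at most $17\varrho|v|$ in absolute value. The product rule gives the bounds. ∎

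A finite sum of such functions with disjoint supports, and coefficients in $[-1,1]$, satisfies the largest of their bounds.

**Proof of Theorem 3.** *The instance.* Choose a possible value $b$ of an average of $n$ signs, with $480C_1/\kappa\le b\le960C_1/\kappa\le1/2$. An average of $n$ uniform signs equals $b$ with probability at least $e^{-nb^2}/(n+1)$.

Let $M=\lceil10(n+1)e^{nb^2}\rceil$, and let records be uniform on $\{\pm1\}^M$. Write $\bar x$ for the sample mean. With probability at least $1-e^{-10}$, some index $z^*$ has $\bar x_{z^*}=b$.

Take unit vectors $c_1,\dots,c_M$ from (F5), in dimension $d\le Cnb^2$. Put $t_0=16\sqrt d$ and $t_1=30t_0$. For $l\in\{0,1\}$, let $Q_{z,l}$ be the ball with center $t_lc_z$ and radius $t_l/8$. Apply Lemma 4 to this ball with $\varrho=t_l/8$ and $v=t_1c_z$. All the resulting supports are disjoint. Let $\psi_z$ be the sum of the two functions with index $z$, and use the loss
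$$\frac{|\theta|^2}2-\frac1b\sum_zx_z\psi_z(\theta).$$
Differences of gradients have Lipschitz constant at most $480C_1/b\le\kappa$. Their norm is at most $2C_1t_1/b\le C\sqrt n\le S$. The update is
$$\theta_{k+1}=F(\theta_k)+\sqrt2Z_k,\qquad F=\sum_z\frac{\bar x_z}b\nabla\psi_z.$$

*The iterate is eventually trapped.* Call $\theta$ *quiet* if $|F(\theta)|\le t_0$, and suppose that $z^*$ exists. By (F4), a step from a quiet point lands in $Q_{z^*,0}$ with probability at least $\frac12e^{-t_0^2}=\frac12e^{-256d}$. The expected number of quiet times before this happens is therefore at most $2e^{256d}$.

On $Q_{z^*,0}\cup Q_{z^*,1}$ we have $F=t_1c_{z^*}$, so these points are not quiet. By (F1), a step from such a point lands in $Q_{z^*,1}$ except with probability $e^{-450d}$. With $H=\lceil e^{300d}\rceil$, it follows that
$$\frac1H\sum_{k=1}^H\Pr[\theta_k\text{ is quiet}]\le e^{-10}+2e^{-44d}+He^{-450d}\le\frac12.$$
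Fix $K\le H$ such that $\theta_K$ is not quiet with probability at least $1/2$.

*A trapped iterate leaks.* Let $z(\theta)$ be the index of the support containing $\theta$, and set $z(\theta)=1$ outside all supports. At a point that is not quiet,
$$|\bar x_{z(\theta)}|\ge b':=\frac b{30C_1}\ge\frac2\kappa.$$
Let $f(t)=\Pi_{[-1,1]}(t/b')$, $z=z(\theta_K)$ and $\bar x^-=\frac1n\sum_{i\ge2}x_i$. By exchangeability,
$$\frac{b'}2\le\mathbb E[\bar x_zf(\bar x_z)]=\mathbb E[x_{1,z}f(\bar x_z)]\le\mathbb E[x_{1,z}f(\bar x_z^-)]+\frac1{nb'}.$$
The last expectation vanishes if $\theta_K$ is computed from $D'$, because $x_1$ is then independent of everything else in it. It is therefore at most $2\,\mathbb E\,\mathrm{TV}$. Since $nb'^2\ge4$, we obtain $\mathbb E\,\mathrm{TV}\ge b'/8\ge1/(4\kappa)$. ∎

## D Proofs for Section 5: Utility analysis

**Proof of Theorem 4.** Drive $y$ and $Y$ with the same noise. On the event $\tau\ge K$ of Lemma 3, contraction gives $|y_K-Y_K|\le\gamma/\lambda$. By (11), (13) and (F1), with probability at least $1-e^{-q}$,
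$$|Y_K-\bar y_K|\le\sigma\sqrt{2/\lambda}\,\big(\sqrt d+\sqrt{2q}\big).$$
Finally, $\Pi_{\mathcal C}\bar y_K$ is the noiseless projected population iterate, so it lies within $\rho^K|\theta_0-\theta^*|$ of $\theta^*$. Add the three bounds, using that the projection is $1$-Lipschitz. ∎

**Proof of Theorem 5.** *Encoding the sample.* A record is a uniform pair $(j,\epsilon)\in[n]\times\{\pm1\}$. Let $w(D)\in\mathbb Z^n$ list the sums of the signs at each index. The number of indices that occur exactly once has mean at least $n/e$. By McDiarmid's inequality, with probability $1-o(1)$ the vector $w(D)$ belongs to
$$\mathcal W=\{w\in\mathbb Z^n:\ n/4\le\|w\|_1\le n\}.$$
This set has at most $8^n$ elements. Choose unit vectors $(c_w)_{w\in\mathcal W}$ from (F5). Define
$$h_w(j,\epsilon)=\epsilon\,\mathrm{sign}(w_j)\,\frac n{\|w\|_1}\in[-4,4].$$
Each $h_w$ has population mean zero, while $h_{w(D)}$ has sample mean one.

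*The cells.* Put $a=S/(4n)$, $t_0=0$, and $t_l=2^la$ for $1\le l\le L$. Choose $L$ so that $c_2S/2<t_L\le c_2S$, for a small universal $c_2$. Then $L+1\le\log_2n$.

Consider the points $m_{w,l}=(aw,t_lc_w)$, together with the origin, which we regard as the point with $w=0$ and $l=0$. Two distinct points $m=m_{w,l}$ and $m'=m_{w',l'}$ satisfy
$$|m-m'|\ge2^{\max\{l,l'\}}\,\frac a2,\qquad|m-m'|^2\ge\frac{a^2}2\big(1+|w-w'|^2\big).\tag{16}$$

For $m=m_{w,l}\ne0$, let $Q_{w,l}$ be the set of $\theta$ such that
$$\langle\theta-m,m'-m\rangle\le\tfrac14|m'-m|^2\ \text{ for all }m'\ne m,\qquad|\langle\theta-m,(0,c_w)\rangle|\le2^la.$$
The cells of $m$ and $m'$ are at distance at least $|m-m'|/2$. The cell of $m$ is at distance at least $3|m|/4$ from the origin.

Apply Lemma 4 to $Q_{w,l}$ with $\varrho=2^la/16$ and $v=(0,t_{\min\{l+1,L\}}c_w)$. By (16), the resulting functions $\psi_{w,l}$ have disjoint supports that avoid the origin. Their gradients are bounded by $C_1t_L$ and are $32C_1$-Lipschitz. With $u$ denoting the first $n$ coordinates of $\theta$, take the loss
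$$\frac{|\theta|^2}2-\frac S4\,\epsilon u_j-\sum_{w,l}h_w(j,\epsilon)\,\psi_{w,l}(\theta).$$
For small $c_2$, Assumptions 1–3 hold with $\kappa\le C$, and $\theta^*=0$.

*The run.* Let $w=w(D)\in\mathcal W$. Then $\theta_1=m_{w,0}+sZ_0$. Moreover,
$$\theta_k\in Q_{w,l}\quad\Longrightarrow\quad\theta_{k+1}=m_{w,\min\{l+1,L\}}+sZ_k.$$
If $\sigma=0$, the iterate thus reaches $Q_{w,L}$ at time $L+1$ and stays there.

If $\sigma>0$, then $a^2/s^2=\mu^2/32$. Put $p=e^{-\mu^2/2048}$, so that $p\le n^{-2}$ by the assumption on $\sigma$. A union bound over the constraints of a cell, together with (16), gives
$$\Pr[m_{w,l}+sZ\notin Q_{w,l}]\le2p+(L+1)\,p\sum_{w'\in\mathbb Z^n}p^{|w-w'|^2}\le2p+(L+1)\,p\,(1+4p)^n\le\sqrt p.$$
Except with probability $p^{1/4}=o(1)$, none of the first $p^{-1/4}$ steps misses its cell. Then $\theta_K\in Q_{w,L}$ for all $L+1\le K\le p^{-1/4}$. Every point of this cell has norm at least $3t_L/4\ge cS$. ∎
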